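# Large Deviations for the Mean of a Particle Filter. Iterated Logarithms and Observability

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed observation record, the empirical measure of a particle filter satisfies a large deviation principle whose speed is the number $N$ of particles. We ask what happens to its mean. We consider multinomial selection and models which are linear up to bounded perturbations, with non degenerate Gaussian noises and an invertible signal matrix. Let $\ell\le n$ be the largest number of steps during which a non zero state can be hidden from the linear part of the observations. When $\ell\geq1$, the particle estimate of $\mathbb E(X_n|Y_0,\dots,Y_{n-1})$ satisfies a large deviation principle with an explicit rate function and a speed of order $(N\log_\ell N)^{2/3}$, where $\log_\ell$ is the $\ell$ times iterated logarithm. A fixed number of branchings changes neither the speed nor the rate, whereas stratified selection restores exponential bounds. For stable linear signals and uniformly log-Lipschitz likelihoods of small enough oscillation, we also find the order of the speed uniformly in time. It involves the function $\log^*N$.

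**Keywords :** Large deviations, Particle filters, Resampling, Observability, Iterated logarithms.

**code A.M.S :** 60F10, 60G35, 65C35, 93E11.

## 1 Introduction

### 1.1 Background and motivations

A particle filter approximates the conditional law of a Markov signal, given noisy observations, by the empirical measure of $N$ particles. These are alternately selected according to their likelihood and moved according to the law of the signal [11]. Del Moral and Guionnet [4] proved that, for a fixed observation record, this measure satisfies a large deviation principle (LDP) with speed $N$ in the weak topology. To improve the rate function, they also studied a variant in which every selected particle has a fixed number of offspring.

What one usually reads off a particle filter is its mean, which is not continuous in the weak topology. We ask how likely this mean is to be wrong by a fixed amount. With Gaussian noises one would expect the answer $e^{-cN}$, which Cramér's theorem gives for independent samples of the conditional law. This turns out to be false, even in the linear Gaussian model of a target whose position is observed and whose velocity is not.

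The results known to us do not reach this question. The LDP in the strong topology [2] and the concentration inequalities of [5] concern bounded test functions. Douc, Guillin and Najim [8] obtain moderate deviations for unbounded functions, but they dominate the transition density by a function of the arrival point alone. This prevents a distant position from being inherited. Del Moral, Gerber and Jasra [3] recently obtained estimates for unbounded functions in time homogeneous models. These are uniform in time and are stated in $\mathbb L_m$ norms.

The closest work we know deals with a single resampling step without weights, that is with Efron's bootstrap. Its unconditional LDP in the weak topology is proved in [14]. Ermakov [9] showed that unbounded observations restrict the zone in which its unconditional moderate deviation principle holds. Here we determine the large deviations themselves, after any number of weighted selections and mutations.

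Our upper bounds use the truncation method for stretched exponential sums (Nagaev [13], see also [10]) and the iteration of generating functions familiar from branching processes [1].

### 1.2 Description of the model; statement of the results

The signal takes its values in $\mathbb R^d$. The signal and the observations are given by

$$X_k=AX_{k-1}+b_k(X_{k-1})+W_k,\qquad Y_k=CX_k+h_k(X_k)+V_k. \tag{1}$$

Throughout the paper, $A$ is invertible and the functions $b_k,h_k$ are bounded and measurable. The variables $X_0,W_k,V_k$ are independent. The variable $X_0$ is Gaussian with covariance $P_0>0$, the $W_k$ are centered Gaussian with covariance $Q>0$, and $V_k$ has a bounded positive density $g_k$.

We fix an observation record $y$. Let $G_k(x)$ be the multiple of $g_k(y_k-Cx-h_k(x))$ whose supremum is $1$. The conditional law $\eta_n$ of $X_n$ given $y_0,\dots,y_{n-1}$ is

$$\eta_nf=\frac{\gamma_nf}{\gamma_n1},\qquad \gamma_nf=\mathbb E\Big(f(X_n)\prod_{k<n}G_k(X_k)\Big).$$

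The particle system is that of [4, section 3.5]. It consists of $N$ *blocks* of $M$ particles, where $M\ge1$ is fixed. At time $0$ the $NM$ particles are independent with law $\eta_0$. The system then evolves as follows.

1. **Selection:** $N$ parents are drawn independently among the particles of time $k$, with probabilities proportional to $G_k$.
2. **Branching:** each parent produces a block of $M$ children, which are drawn independently from the transition $K_{k+1}$ of the signal.

The usual bootstrap filter is the case $M=1$. We write $\eta_n^N$ for the empirical measure of the $NM$ particles of time $n$, and we study the error

$$\Delta_n^N=\int x\,\eta_n^N(dx)-\int x\,\eta_n(dx).$$

Our first result holds under the following assumption.

**(H1) :** The $V_k$ are centered Gaussian with covariance $\Sigma>0$.

It covers bounded observation functions as in [4] ($C=0$), and also the Kalman model ($b_k=h_k=0$). Put $U_0=\mathbb R^d$ and

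$$U_j=\{x:\ Cx=CAx=\dots=CA^{j-1}x=0\},\qquad P_{k+1}=A\,(P_k^{-1}+C'\Sigma^{-1}C)^{-1}A'+Q .$$

We write $\log_1=\log$ and $\log_{j+1}=\log\circ\log_j$.

**Theorem 1.1** *Assume (H1), fix $n$, and let $\ell=\max\{j\le n:\ U_j\neq\{0\}\}$. If $\ell\ge1$, then for every observation record and every $M$, the error $\Delta_n^N$ satisfies an LDP in $\mathbb R^d$ with speed*

$$v_N=\big(N\log_\ell (N^{2/3})\big)^{2/3}$$

*and good rate function*

$$J_n(x)=\begin{cases}\frac32\,\langle z,P_{n-\ell}^{-1}z\rangle^{1/3}&\text{if } z=A^{-\ell}x\in U_\ell,\\ +\infty&\text{otherwise.}\end{cases}$$

For an observable pair $(A,C)$ and $n\ge d-1$, the number of logarithms is therefore the observability index minus one. For an unobservable pair it is $n$, so each time step adds a logarithm. When $\ell=0$ the error probabilities are exponentially small in $N$ (Proposition 5.1).

Logarithms cannot be added for ever when $N$ is fixed. Let $\log^*N$ be the first $j\geq1$ such that $\log_jN\le e$. Our second result describes all times at once, under the following assumption.

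**(H2) :** $C=0$ and $b_k=0$. The functions $\log G_k$ are Lipschitz, uniformly in $k$. There is $r\ge1$ such that $G_k\ge1/r$ for all $k$ and the spectral radius of $A$ is less than $1/r$.

**Theorem 1.2** *Assume (H2), and put*

$$v_{n,N}=\Big(\frac{N\log_\ell N}{\|A^\ell\|}\Big)^{2/3},\qquad \ell=\min(n,\log^*N).$$

*For every $t>0$ there are positive constants $c,D,N_0$ such that, for all $N\ge N_0$ and all $n\ge1$,*

$$e^{-Dv_{n,N}}\le\mathbb P(|\Delta_n^N|>t)\le e^{-cv_{n,N}}.$$

*In particular, for all $n\ge\log^*N$ the speed is of order $\big(N/\|A^{\log^*N}\|\big)^{2/3}$.*

The two theorems have the same explanation. Sending one particle to distance $u$ costs about $u^2$ on the logarithmic scale. If it lies in a hidden direction, giving it $q$ descendants after $\ell$ selections costs about $q\log_\ell q$. This family moves the mean by $qu/N$, and balancing the costs gives the speed. Older ancestors are cheaper until the logarithms are exhausted, which takes $\log^*N$ generations. Beyond that age the contraction of the signal prevails.

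Section 2 contains general estimates for the particle system. Theorems 1.1 and 1.2 are proved in sections 3 and 4. Section 5 treats stratified selection and gives examples.

## 2 Estimates for Interacting and Branching Particle Systems

The letters $c$ and $D$ denote positive constants which do not depend on $N$ and may change from line to line.

### 2.1 Bounded Functions of the Ancestral Lines

A particle of time $n$ has an ancestral line $(x_0,\dots,x_n)$. We put $w_0=x_0$ and $w_k=x_k-Ax_{k-1}$. We keep the notations $\eta_n^NF$, $\gamma_nF$, $\eta_nF$, $K_nF$ for functions $F$ of the line. A function of $(x_0,\dots,x_k)$ is also regarded as a function of longer lines. Put

$$\phi_k(\mu)F=\frac{\mu(G_{k-1}K_kF)}{\mu G_{k-1}},\qquad \phi_{k,n}=\phi_n\circ\dots\circ\phi_{k+1},\qquad \pi_k^N=\phi_k(\eta_{k-1}^N),\qquad\pi_0^N=\eta_0 .$$

Let $\mathcal F_k$ be the $\sigma$-field generated by the particles and their genealogy up to time $k$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{k-1}$, the blocks of time $k$ are i.i.d., and the line of each particle has law $\pi_k^N$. For a parameter $r\ge1$ we define

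$$\Omega_k=\{\eta_j^NG_j\ge1/r\ \text{ for all } j<k\}\in\mathcal F_{k-1}.$$

The following estimates are classical (compare [8, Lemma 2.1]).

**Lemma 2.1**

1. *For fixed $n$, bounded $F$ and $t>0$, we have $\mathbb P(|\eta_n^NF-\eta_nF|>t)\le De^{-cN}$.*
2. *If $G_j\ge1/r$ for all $j$, the same bound holds for $\eta_n^NF-\phi_{k,n}(\eta_k^N)F$, with constants depending only on $t$, $\sup|F|$, $r$ and $n-k$.*
3. *For $F\ge0$, we have $\mathbb E(\pi_k^NF)\ge\gamma_kF$ and $\mathbb E(1_{\Omega_k}\pi_k^NF)\le r^k\gamma_kF$.*

**Proof:** Let $|F|\le1$. Hoeffding's inequality for the block averages gives

$$\mathbb P(|\eta_n^NF-\pi_n^NF|>t)\le2e^{-Nt^2/2}.$$

Moreover,

$$|\phi_n(\mu)F-\phi_n(\nu)F|\le\frac{|(\mu-\nu)(G_{n-1}K_nF)|+|(\mu-\nu)G_{n-1}|}{\nu G_{n-1}} .$$

The first two assertions follow by induction on $n$, with $\mu=\eta_{n-1}^N$ and with $\nu=\eta_{n-1}$ or $\nu=\phi_{k,n-1}(\eta_k^N)$.

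For $F\ge0$, the quantity $\pi_k^NF$ is at least $\eta_{k-1}^N(G_{k-1}K_kF)$. On $\Omega_k$ it is at most $r$ times this number. Induction gives the third assertion. ∎

### 2.2 Upper Bounds for Inherited Marks

A function $Z\ge0$ of $(x_0,\dots,x_k)$ is called a *mark at time $k$* if there are constants $c_0,D_0>0$ such that, for all $N$,

$$\pi_k^N(e^{c_0Z^2})\le D_0\quad\text{on }\Omega_k.$$

We write $Z^*$ for its largest value among the particles of time $k$. We put $\epsilon(R)=2D_0\sup_{z>R}ze^{-c_0z^2}$, which tends to $0$ as $R\to\infty$. Then

$$2\pi_k^N(Z1_{Z>R})\le\epsilon(R)\ \text{ on }\Omega_k,\qquad \mathbb P(\Omega_k,\ Z^*>u)\le NMD_0e^{-c_0u^2}. \tag{2}$$

Let $T(x)=r(e^x-1)$ and let $T^j$ denote its iterates. Fix $\bar r>r$, and choose $c_1\in(0,1]$ such that $T(x)\le\bar rx$ on $[0,c_1]$. Then

$$T^j(x)\le\bar r^{j}x\qquad\text{for }0\le x\le c_1\bar r^{-j}. \tag{3}$$

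**Proposition 2.2** *Let $Z$ be a mark at time $k$ and let $n=k+j$ with $j\geq0$. Suppose that $\lambda,u>0$ satisfy*

$$ND_0\exp\Big(T^j(\lambda)-c_0\Big(\frac{c_1u}{\bar r^j\lambda}\Big)^2\Big)\le1. \tag{4}$$

*For $R,t>0$, let $\mathcal B=\Omega_n\cap\{\eta_n^N(Z1_{R<Z\le u})\ge\bar r^j\epsilon(R)+t\}$. Then*

$$\mathbb P(\mathcal B)\le\exp(1-N\lambda t/u). \tag{5}$$

*Moreover, for every $u'\ge0$,*

$$\mathbb P(\mathcal B,\ Z^*\ge u')\le NM\ \mathbb E\big(1_{\Omega_k}\pi_k^N(Z\ge u')\big)\,\exp\big(1+T^j(\lambda)-N\lambda t/u\big). \tag{6}$$

**Proof:** Let $F\ge0$ be a function of $(x_0,\dots,x_k)$ and let $i\ge k$. Then $F$ has the same value on a parent of time $i$ and on its children. Hence, on $\Omega_{i+1}$,

$$\mathbb E\big(e^{N\eta_{i+1}^NF}\,\big|\,\mathcal F_i\big)=\Big(1+\frac{\eta_i^N(G_i(e^F-1))}{\eta_i^NG_i}\Big)^N\le e^{N\eta_i^N(T\circ F)} .$$

Put $\theta=\lambda/u$ and $\Psi=T^j(\theta Z1_{R<Z\le u})$, so that $0\le\Psi\le T^j(\lambda)$. We apply Markov's inequality and then use the last bound $j$ times. For every $\mathcal B'\in\mathcal F_k$ this gives

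$$\mathbb P(\mathcal B\cap\mathcal B')\le e^{-N\theta(\bar r^j\epsilon(R)+t)}\ \mathbb E\big(1_{\mathcal B'\cap\Omega_k}\,e^{N\eta_k^N\Psi}\big). \tag{7}$$

If $\theta Z\le c_1\bar r^{-j}$, then (3) gives $\Psi\le1$ and $e^\Psi-1\le2\bar r^j\theta Z1_{Z>R}$. On $\Omega_k$, the complementary event has $\pi_k^N$-probability at most $D_0\exp(-c_0(c_1\bar r^{-j}/\theta)^2)$. By (2) and (4),

$$\pi_k^N(e^\Psi)\le1+\bar r^j\theta\,\epsilon(R)+1/N\qquad\text{on }\Omega_k .$$

The variable $e^{N\eta_k^N\Psi}$ is a product of $N$ factors, one for each block, which are independent given $\mathcal F_{k-1}$. By convexity, each has conditional mean at most $\pi_k^N(e^\Psi)$. Taking for $\mathcal B'$ the whole space in (7) proves (5).

To prove (6), let $\mathcal B'$ be the event that one given particle has $Z\ge u'$. We bound the factor of its block by $e^{T^j(\lambda)}$, treat the other blocks as before, and sum over the $NM$ particles. ∎

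### 2.3 Growth of a Single Family

Let $N\ge3$ and write $L_j=\log_jN$, so that $L_j>1$ for $j\le\log^*N$. Put $\tau_0=1$ and $\tau_{i+1}=e^{\tau_i}$. Since $\tau^x\ge\tau x$ for $\tau\ge e$ and $x\ge1$, induction on $i$ gives

$$L_{j-i}\ge\tau_iL_j\qquad\text{for }0\le i<j\le\log^*N. \tag{8}$$

Fix a time $p$, an integer $1\le\ell\le\log^*N$, a number $\sigma\in(1,2]$, and an integer $q$ with $L_1^2\le q\le N/(2r)$. Define the non decreasing sequence

$$q_0=1,\qquad q_j=\lceil qL_j^{-\sigma}\rceil\quad(1\le j<\ell),\qquad q_\ell=q .$$

The first particle of the first block of time $p$ is called the *founder*. The founder and its descendants form the *family*. Let $\mathcal S_j$ be the event that exactly $q_j$ of the parents drawn at time $p+j-1$ belong to the family. For $j=1$ we also require that no other particle of the first block is drawn. For a constant $D_1\ge1$ put

$$\rho_j=\Big(\frac{q_{j-1}}{D_1q_j}\Big)^{q_j}e^{-D_1q_{j-1}}\le1 .$$

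**Lemma 2.3**

1. *Let $g>0$ and $D_1\ge\max(M/g,2r)$. Suppose that $\mathcal S_1,\dots,\mathcal S_{j-1}$ and $\Omega_{p+j}$ hold, and that $G_{p+j-1}\ge g$ on the members of the family of time $p+j-1$. Then $\mathbb P(\mathcal S_j|\mathcal F_{p+j-1})\ge\rho_j$.*
2. *Put $\Lambda=\log q$ if $\ell=1$, and $\Lambda=L_\ell$ otherwise. Then $\rho_1\cdots\rho_\ell\ge\exp(-\sigma q\Lambda-Dq)$, where $D$ depends only on $\sigma$ and $D_1$.*

**Proof:** A draw falls in the family with probability at least $gq_{j-1}/(NM)$. It falls in a block which meets the family with probability at most $rq_{j-1}/N\le1/2$. So the conditional probability of $\mathcal S_j$ is at least

$$\binom N{q_j}\Big(\frac{gq_{j-1}}{NM}\Big)^{q_j}\Big(1-\frac{rq_{j-1}}N\Big)^N\ge\Big(\frac{gq_{j-1}}{Mq_j}\Big)^{q_j}e^{-2rq_{j-1}}.$$

For the second assertion, note that $\log q_1\le L_1$, and that $q_j/q_{j-1}\le L_{j-1}^\sigma$ for $j\ge2$. Thus $\log(q_j/q_{j-1})\le\sigma L_j$ for all $j$.

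For $1\le j<\ell$ we have $q_j\le2qL_j^{-\sigma}$, and therefore $-\log\rho_j\le DqL_j^{1-\sigma}$. By (8),

$$\sum_{1\le j<\ell}L_j^{1-\sigma}\le\sum_{i\geq1}\tau_i^{1-\sigma}<\infty.$$

Finally, $-\log\rho_\ell\le\sigma q\Lambda+Dq$. ∎

## 3 LDP for the Particle Mean at a Fixed Time

We now prove Theorem 1.1. In this section the constants may depend on $n$. We take $r=2/\min_{j<n}\eta_jG_j$, so that Lemma 2.1 gives

$$\mathbb P(\Omega_n^c)\le De^{-cN}. \tag{9}$$

Put $p=n-\ell$, $L=\log_\ell(N^{2/3})$, $v=v_N$ and $u=\sqrt v$. Note that $NL/u=v$ and $v=o(N)$. Let $\|x\|^2=\langle x,P_p^{-1}x\rangle$, and let $\Pi$ be the projection on $U_\ell$ which is orthogonal for this norm.

We shall use the following property of the density $\gamma_p(x)$ of $x_p$ under $\gamma_p$:

$$-\log\gamma_p(x)\sim\tfrac12\|x\|^2\qquad\text{as }|x|\to\infty. \tag{10}$$

To check it, let $e^{-\mathcal Q}$ be, up to a constant, the density of the line $(x_0,\dots,x_p)$ under $\gamma_p$ when $\mathbb EX_0$, $b_k$, $h_k$ and $y_k$ all vanish. Then $\mathcal Q$ is a positive definite quadratic form, and the last marginal has covariance $P_p$ by the Kalman recursion.

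In general, for every $\delta\in(0,1)$, the density of the line lies between $ce^{-(1+\delta)\mathcal Q}$ and $De^{-(1-\delta)\mathcal Q}$. Integrating out $x_0,\dots,x_{p-1}$ gives (10).

### 3.1 Reduction to the Hidden Directions

Put $Z_0=|x_0|$, and $Z_k=|Cx_{k-1}|+|w_k|$ for $k\ge1$. Each $Z_k$ is a mark at time $k$. This is clear for $k=0$. For $k\ge1$ and $c_0$ small enough, we have on $\Omega_k$

$$\pi_k^N(e^{c_0Z_k^2})\le r\sup_x\Big(G_{k-1}(x)\,e^{2c_0|Cx|^2}\ \mathbb E\,e^{2c_0|b_k(x)+W_k|^2}\Big)<\infty .$$

Let $S=Z_{p+1}+\dots+Z_n$. For $0\le i\le\ell$ we have $|x_{p+i}-A^ix_p|\le DS$. For $i<\ell$ we have $|Cx_{p+i}|\le S$, and hence $|CA^ix_p|\le DS$. The seminorm $\sum_{i<\ell}|CA^ix|$ has kernel $U_\ell$. Consequently

$$|x_n-A^\ell x_p|+|x_p-\Pi x_p|\le DS. \tag{11}$$

We also have, for some constant $D_2$,

$$|x_p|\le D_2\big(Z_p+|x_p-\Pi x_p|\big). \tag{12}$$

This is obvious if $p=0$. If $p\ge1$, then $U_{\ell+1}=\{0\}$, so that

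$$|x_{p-1}|\le D\Big(|Cx_{p-1}|+\sum_{i<\ell}|CA^i(x_p-w_p)|\Big)\le D\big(Z_p+|x_p-\Pi x_p|\big).$$

Now (12) follows from $x_p=Ax_{p-1}+w_p$.

Define

$$\zeta=\Pi x_p\,1_{\{|x_p|\le2D_2Z_p\}},\qquad Z=\|\zeta\|,\qquad\chi=x_n-A^\ell\zeta .$$

We have $Z\le\|x_p\|$ and $Z\le DZ_p$, so $Z$ is a mark at time $p$. When $|x_p|>2D_2Z_p$, inequality (12) gives $|x_p|\le2D_2|x_p-\Pi x_p|$. Together with (11), this shows that $|\chi|\le DS$ in all cases. We can now write

$$\Delta_n^N=A^\ell\,\Theta^N+(\eta_n^N-\eta_n)\chi,\qquad\Theta^N=(\eta_n^N-\eta_n)\zeta\in U_\ell .$$

All these functions are $\eta_n$-integrable, since $\eta_n$ has a bounded density with respect to the law of the signal.

**Lemma 3.1** *For every $\delta>0$, $\ v^{-1}\log\mathbb P(|(\eta_n^N-\eta_n)\chi|>\delta)\to-\infty$.*

**Proof:** Let $p<k\le n$ and $j=n-k<\ell$. Take $\lambda=T^{-j}(\sqrt N)$ if $j\ge1$, and $\lambda=(\log N)^2$ if $j=0$. Since $T^{-1}(x)\sim\log x$, we have $\lambda/L\to\infty$.

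Put $\tilde u=(N\lambda)^{1/3}$, so that $\tilde u^2/v\to\infty$. Condition (4) holds for $\lambda$ and $\tilde u$ when $N$ is large, because $T^j(\lambda)\le\sqrt N$ and $(\tilde u/\lambda)^2=N^{2/3-o(1)}$. By (2) and (5), for all $R,t>0$,

$$\mathbb P\big(\Omega_n,\ \eta_n^N(Z_k1_{Z_k>R})\ge\bar r^j\epsilon(R)+t\big)\le NMD_0e^{-c_0\tilde u^2}+e^{1-t\tilde u^2}.$$

We have $|\chi|1_{S>\ell R}\le D\sum_{k>p}Z_k1_{Z_k>R}$. Take $R$ large and $t$ small. Then $\eta_n(|\chi|1_{S>\ell R})\le\delta/3$. By the last display and (9), the same bound holds for $\eta_n^N$ outside an event which is superexponentially small at speed $v$. The remaining function $\chi1_{S\le\ell R}$ is bounded, and Lemma 2.1 applies to it. ∎

By exponential equivalence and contraction [6, Theorems 4.2.13 and 4.2.1], it remains to prove that $\Theta^N$ satisfies an LDP in $U_\ell$ with speed $v$ and rate function $\frac32\|z\|^{2/3}$.

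Two preparations serve for both bounds. First, given $\delta>0$, choose $R$ such that

$$\eta_n(Z1_{Z>R})+\bar r^\ell\epsilon(R)\le\delta. \tag{13}$$

By Lemma 2.1 and (9), the event

$$\mathcal G=\Omega_n\cap\{\|(\eta_n^N-\eta_n)(\zeta1_{Z\le R})\|\le\delta\}$$

satisfies $\mathbb P(\mathcal G^c)\le De^{-cN}$.

Second, put $\lambda=T^{-\ell}\big(N^{2/3}(\log N)^{-3}\big)$. Then $\lambda\sim L$ and $T^\ell(\lambda)=o(v)$. Also $(u/\lambda)^2\ge cN^{2/3}(\log N)^{-4/3}$. So for every fixed $s>0$ and large $N$, condition (4) holds with $j=\ell$ and truncation level $su$.

### 3.2 The Upper Bound

Let $t>0$. On $\mathcal G$, the inequality $\|\Theta^N\|\ge t+2\delta$ implies, by (13), the event

$$\mathcal B_t=\Omega_n\cap\{\eta_n^N(Z1_{Z>R})\ge\bar r^\ell\epsilon(R)+t\}.$$

By Lemma 2.1 and (10), for $s\ge0$,

$$\mathbb E\big(1_{\Omega_p}\pi_p^N(Z\ge su)\big)\le r^p\gamma_p(\|x_p\|\ge su)\le e^{-(s^2/2+o(1))v}. \tag{14}$$

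Therefore (6) gives, for $0\le s<s'$,

$$\limsup_{N\to\infty}\frac1v\log\mathbb P(\mathcal B_t,\ su\le Z^*\le s'u)\le-\frac{s^2}2-\frac t{s'} .$$

By (14) and a union bound, $\mathbb P(\Omega_p,\ Z^*\ge s_0u)\le e^{-(s_0^2/2+o(1))v}$ for every $s_0>0$.

Cut $[0,s_0]$ into finitely many intervals $[s,s']$. Let their lengths tend to $0$, and then let $s_0\to\infty$. We obtain

$$\limsup_{N\to\infty}\frac1v\log\mathbb P(\|\Theta^N\|\ge t+2\delta)\le-\min_{s>0}\Big(\frac{s^2}2+\frac ts\Big)=-\frac32t^{2/3}.$$

Since $\delta$ is arbitrary and the rate function increases with the norm, this proves the upper bound for closed sets. It also shows that $\Theta^N\to0$ in probability, which is the lower bound at $z=0$.

### 3.3 The Lower Bound

Let $z\in U_\ell\setminus\{0\}$, and put

$$s=\|z\|^{1/3},\qquad x^*=su\,\frac z{\|z\|},\qquad q=\Big\lceil\frac{N\|z\|}{su}\Big\rceil .$$

Then $qx^*/N\to z$. In the notation of Lemma 2.3, we have $\Lambda\sim L$, $q\Lambda\sim\|z\|v/s$ and $q=o(v)$.

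Fix $\delta'\in(0,s)$. Let $\mathcal H_0$ be the event that the founder lies within distance $1$ of $x^*$, and that $Z\le\delta'u$ for all the particles in the blocks $2,\dots,N$ of time $p$.

These two requirements are independent given $\mathcal F_{p-1}$. Since $Z$ is a mark, the second has conditional probability at least $1/2$ on $\Omega_p$ for large $N$. Lemma 2.1, (9) and (10) then give

$$\mathbb P(\mathcal H_0)\ge\tfrac12\big(\gamma_p(|x_p-x^*|\le1)-De^{-cN}\big)=e^{-(s^2/2+o(1))v}.$$

For $1\le j\le\ell$, let $\mathcal H_j$ be the event that $\mathcal H_{j-1}$ and $\mathcal S_j$ hold, and that $|w_{p+j}|\le1$ for the $Mq_j$ new members of the family.

On $\mathcal H_{j-1}$, the members of the family of time $p+j-1$ lie at a bounded distance from $A^{j-1}x^*\in\ker C$. Hence $G_{p+j-1}$ is bounded below on them by a positive constant. Moreover, given the parents, the children satisfy $|w_{p+j}|\le1$ independently, each with probability bounded below. For $D_1$ large enough, Lemma 2.3 thus gives

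$$\mathbb P(\mathcal H_j)\ge\rho_j\mathbb P(\mathcal H_{j-1})-\mathbb P(\Omega_n^c).$$

By the second part of that lemma,

$$\liminf_{N\to\infty}\frac1v\log\mathbb P(\mathcal H_\ell)\ge-\frac{s^2}2-\frac{\sigma\|z\|}s=-\Big(\frac12+\sigma\Big)\|z\|^{2/3}. \tag{15}$$

On $\mathcal H_\ell$ the founder has $|x_p-\Pi x_p|\le D$, while $|x_p|\to\infty$. By (12) it satisfies $|x_p|\le2D_2Z_p$ for large $N$, so its value of $\zeta$ is $x^*+O(1)$. Every other particle of time $p$ with descendants has $Z\le\delta'u$. Consequently, uniformly on $\mathcal H_\ell$,

$$\eta_n^N(\zeta1_{Z>\delta'u})=\frac qN\,(x^*+O(1))\longrightarrow z .$$

The rest of the population cannot cancel this contribution. Indeed, by (5),

$$\mathbb P\big(\Omega_n,\ \eta_n^N(Z1_{R<Z\le\delta'u})\ge\bar r^\ell\epsilon(R)+\delta\big)\le e^{-(\delta/\delta'+o(1))v}.$$

For $\delta'$ small, this probability and $\mathbb P(\mathcal G^c)$ are negligible compared with the bound (15). On the remaining part of $\mathcal H_\ell$, (13) gives $\|\Theta^N-z\|\le4\delta$ for large $N$. Letting $\sigma\downarrow1$ yields the lower bound, and Theorem 1.1 is proved. ∎

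**Remark 3.2:** The function $J_n$ is not convex. It does not depend on the observation record, on the perturbations $b_k,h_k$, or on $M$. In particular, the branching refinement of [4] multiplies the number of simulations by $M$ and brings no gain for the mean at this scale.

## 4 Large Deviations Uniformly in Time

We now assume (H2) and prove Theorem 1.2. All constants are independent of $n$.

A linear change of coordinates alters norms only by bounded factors. We may therefore assume that the Euclidean operator norm $a=\|A\|$ satisfies $ra<1$. We take $\bar r\in(r,1/a)$.

The events $\Omega_k$ are now certain, and the functions $Z_k=|w_k|$ are marks with common constants. We write $\ell^*=\log^*N$, $\ell=\min(n,\ell^*)$ and $v=v_{n,N}$. Uniformly in $n$, we have $N^{2/3}\le v\le N^{2/3+o(1)}$.

### 4.1 The Contribution of Distant Particles

Put

$$\lambda_0=L_1,\qquad\lambda_j=L_j\quad(1\le j\le\ell^*),\qquad\lambda_j=\bar r^{\,\ell^*-j}\quad(j>\ell^*).$$

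**Lemma 4.1** *There is $c_2>0$ such that $T^j(c_2\lambda_j)\le r\sqrt N$ for all $j\ge0$ and $N\ge3$.*

**Proof:** Choose $\bar x$ such that $rx\le e^{x/2}$ for $x\ge\bar x$. Let $0<c\le1/2$. By convexity, $T(cx)\le rc\,e^x$ for all $x\ge0$. For $x\ge\bar x$ we have the better bound

$$T(cx)\le rcx\,e^{x/2}\le c\,e^x.$$

By (8), at most $j_0$ of the numbers $L_1,\dots,L_{\ell^*}$ are smaller than $\bar x$, where $j_0$ does not depend on $N$. Take $c_2=\min(c_1,r^{-j_0}/2)$.

For $1\le j\le\ell^*$, these bounds and the identity $e^{L_i}=L_{i-1}$ give $T^{j-1}(c_2L_j)\le L_1/2$, which proves the claim. For $j>\ell^*$, (3) gives $T^{j-\ell^*}(c_2\lambda_j)\le c_2\le c_2L_{\ell^*}$, and we are back to the previous case. The case $j=0$ is clear. ∎

**Proposition 4.2** *For every $t>0$ there are $R',c,N_0>0$ such that, for $n\ge1$ and $N\ge N_0$,*

$$\eta_n\big((|x_n|-R')^+\big)\le t,\qquad\mathbb P\Big(\eta_n^N\big((|x_n|-R')^+\big)>t\Big)\le e^{-cv_{n,N}} .$$

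**Proof:** We have $x_n=\sum_{j=0}^nA^jw_{n-j}$. With $R'=R/(1-a)$ it follows that

$$(|x_n|-R')^+\le\sum_{j=0}^n\|A^j\|\,Z_{n-j}1_{Z_{n-j}>R}. \tag{16}$$

Under $\eta_k$ the variable $w_k$ has its prior law, and each later weighting multiplies its law by at most $r$. So the $\eta_n$-integral of (16) is at most $\epsilon(R)/(1-ra)$. This proves the first assertion for large $R$.

For $\delta>0$, put

$$d_j=1+|j-\ell|,\qquad u_j=\sqrt{d_jv},\qquad t_j=\frac{\delta\,(d_jv)^{3/2}}{N\lambda_j}.$$

We apply Proposition 2.2 to $Z_{n-j}$ with the parameters $c_2\lambda_j$, $u_j$ and $t_j$. We have $\bar r^j\lambda_j\le\bar r^{\ell^*}L_1=N^{o(1)}$ and $u_j^2\ge N^{2/3}$. By Lemma 4.1, condition (4) therefore holds for large $N$, uniformly in $j$ and $n$.

By (2) and (5), there is an exceptional event of probability at most

$$\sum_{j=0}^n\Big(NMD_0e^{-c_0d_jv}+e^{1-c_2\delta d_jv}\Big)\le e^{-cv}$$

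outside which the $\eta_n^N$-integral of (16) is at most

$$\sum_{j=0}^n\|A^j\|\big(\bar r^j\epsilon(R)+t_j\big)\le\frac{\epsilon(R)}{1-\bar ra}+\delta\sum_{j=0}^nd_j^{3/2}\,\frac{\|A^j\|\,\lambda_\ell}{\|A^\ell\|\,\lambda_j}.$$

The last sum is bounded uniformly in $n$ and $N$. Indeed, terms with $j>\ell$ occur only if $\ell=\ell^*$, and their fraction is then at most $e\,(\bar ra)^{j-\ell}$. For $j=\ell-i$ with $1\le i\le\ell$, the fraction is at most $\|A^{-1}\|^i/\tau_{i-1}$ by (8). It now suffices to take $R$ large and $\delta$ small. ∎

### 4.2 The Upper Bound

We need the filter to forget its initial condition. We use the following form of Harris' theorem, due to Hairer and Mattingly [12, Theorem 1.3].

*Let $K$ be a Markov kernel and let $\mathcal V\ge0$ satisfy $K\mathcal V\le\kappa\mathcal V+b$ with $\kappa\in(0,1)$. Suppose that for some $\alpha>0$, some probability $\nu$ and some $R>2b/(1-\kappa)$, we have $K(x,\cdot)\ge\alpha\nu$ whenever $\mathcal V(x)\le R$. Then $K$ is a strict contraction for the distance $\int(1+\theta\mathcal V)\,d|\mu-\mu'|$ between probabilities. The number $\theta>0$ and the contraction factor depend only on $\kappa,b,R,\alpha$.*

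**Lemma 4.3** *For all $D_3,\delta>0$ there is an integer $m$ with the following property. For every $k$ and all probabilities $\mu,\mu'$ on $\mathbb R^d$ with first absolute moment at most $D_3$, the laws of $x_{k+m}$ under $\phi_{k,k+m}(\mu)$ and $\phi_{k,k+m}(\mu')$ are within $\delta$ in total variation.*

**Proof:** Let $n=k+m$ and

$$\psi_i(x)=\mathbb E\Big(\prod_{j=i}^{n-1}G_j(X_j)\,\Big|\,X_i=x\Big).$$

The law in question is $\tilde\mu\tilde K_{k+1}\cdots\tilde K_n$. Here $\tilde\mu$ is the probability proportional to $\psi_k\mu$, and $\tilde K_i(x,\cdot)$ is the probability proportional to $\psi_i(x')K_i(x,dx')$.

Drive two copies of the signal, started at $x$ and $x'$, by the same noise. This gives

$$\log\frac{\psi_i(x)}{\psi_i(x')}\le\sum_{j\ge0}\min\big(\log r,\ Da^j|x-x'|\big)\le D+\beta\log(1+|x-x'|),$$

where $\beta=\log r/\log(1/a)<1$.

It follows that under $\tilde K_i(x,\cdot)$ the increment $w=x'-Ax$ has a density, with respect to the law of $W_1$, which lies between $c(1+|w|)^{-1}$ and $D(1+|w|)$. Hence $\mathcal V(x)=|x|^{1-\beta}$ satisfies $\tilde K_i\mathcal V\le a^{1-\beta}\mathcal V+D$. Also, for $x$ in any given ball, the measures $\tilde K_i(x,\cdot)$ dominate a common non zero measure.

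All the kernels $\tilde K_i$ therefore contract the same distance by the same factor. Finally, Jensen's inequality gives

$$\tilde\mu\mathcal V\le D\,\frac{\mu(1+|x|)}{\mu((1+|x|)^{-1})}\le D(1+D_3)^2 .$$

The initial distance is thus bounded, and the lemma follows. ∎

Fix $t>0$, and let $R'$ be given by Proposition 4.2 at level $t/4$. Let $f$ be the projection on the centered ball of radius $R'$, so that $|x-f(x)|=(|x|-R')^+$. Outside an event of probability $e^{-cv}$,

$$|\Delta_n^N|\le t/2+|\eta_n^Nf-\eta_nf| .$$

Choose $m$ by Lemma 4.3, with $D_3=R'+t/4$ and with $\delta$ so small that the corresponding integrals of $f$ differ by at most $t/4$. For $n\le m$, the first part of Lemma 2.1 concludes the argument.

Let $n>m$. By Proposition 4.2, both $\eta_{n-m}$ and $\eta_{n-m}^N$ have first absolute moment at most $D_3$, outside an event of probability $e^{-cv_{n-m,N}}$. In that case

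$$|\phi_{n-m,n}(\eta_{n-m}^N)f-\eta_nf|\le t/4.$$

By the second part of Lemma 2.1, outside an event of probability $De^{-cN}$,

$$|\eta_n^Nf-\phi_{n-m,n}(\eta_{n-m}^N)f|\le t/4.$$

Since $v_{n-m,N}\ge\|A^{-1}\|^{-2m/3}v_{n,N}$, the upper bound of Theorem 1.2 follows.

### 4.3 The Lower Bound

Put $p=n-\ell$ and $u=\sqrt v$. Choose a unit vector $z$ with $|A^\ell z|=\|A^\ell\|$. Set

$$D_4=\frac{1+\mathbb E|X_0|+\mathbb E|W_1|}{1-ra},\qquad q=\Big\lceil\frac{(t+4D_4)N}{u\|A^\ell\|}\Big\rceil=\Big\lceil\frac{(t+4D_4)\,v}{L_\ell}\Big\rceil .$$

We have $q=N^{2/3+o(1)}$ uniformly in $n$, so section 2.3 applies for large $N$. We take $\sigma=2$.

Define a new law $\tilde{\mathbb P}$ for the system by modifying some of its transitions. The noise $w_p$ of the founder is conditioned to lie within distance $1$ of $uz$. For $1\le j\le\ell$, the selection at time $p+j-1$ is conditioned, given the past, on $\mathcal S_j$.

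The first conditioning event has probability at least $e^{-Dv}$. By Lemma 2.3 with $g=1/r$, the others have conditional probabilities at least $\rho_j$, and $\prod_j\rho_j\ge e^{-DqL_\ell}$. Since $qL_\ell\le Dv$, we get

$$\mathbb P\ge e^{-Dv}\,\tilde{\mathbb P}. \tag{17}$$

At time $p+j$ we consider two groups of particles: the family, and the union of the blocks which do not meet it. Under $\tilde{\mathbb P}$ their sizes are deterministic, and for $j\ge1$ they partition the population. The *reduced position* of a particle is $x_{p+j}-uA^jz$ in the first group and $x_{p+j}$ in the second.

The parents of each group are drawn from that same group, with probabilities at most $r$ times the uniform ones. Let $\alpha_j$ be the $\tilde{\mathbb P}$-expectation of the average modulus of the reduced positions in one of the groups. Then

$$\alpha_{j+1}\le ra\,\alpha_j+\mathbb E|W_1| .$$

The same recursion holds for the first absolute moment of $\eta_k$, and for the expected first absolute moment of the unmodified system. Both are thus at most $D_4$.

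This gives $\alpha_0\le D_4$ for the second group and $\alpha_0\le raD_4+1\le D_4$ for the family. Hence $\alpha_\ell\le D_4$ for both groups. By Markov's inequality, with $\tilde{\mathbb P}$-probability at least $1/2$,

$$\Big|\int x\,\eta_n^N(dx)-\frac qN\,uA^\ell z\Big|\le2D_4 .$$

On this event $|\Delta_n^N|\ge(t+4D_4)-2D_4-D_4>t$. Together with (17), this completes the proof of Theorem 1.2. ∎

## 5 Applications to Non Linear Filtering

### 5.1 When the Exponential Speed is Recovered

In *stratified selection* (see [7]), the interval $[0,1]$ is cut into consecutive pieces whose lengths are the selection probabilities. The $i$-th parent is the particle whose piece contains an independent uniform point of $[(i-1)/N,i/N]$. This scheme is usually compared with the multinomial one through variances. For the mean, the two schemes differ in the speed of the large deviations.

**Proposition 5.1** *Assume (H1), and fix $n$ and $t>0$. Then $\mathbb P(|\Delta_n^N|>t)\le De^{-cN}$ in each of the following cases:*

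1. *the selection is multinomial and the integer $\ell$ of Theorem 1.1 is $0$;*
2. *the selection is stratified.*

**Proof:** The case $n=0$ is Cramér's bound. Let $n\geq1$, and take $r$ and $Z_k$ as in section 3.

In the first case $C$ is injective, so that $|x_n|\le DZ_n$. Conditional independence of the blocks and convexity give

$$\mathbb E\Big(1_{\Omega_n}e^{N\eta_n^N(Z_n1_{Z_n>R})}\Big)\le\Big(1+D_0\sup_{z>R}e^{z-c_0z^2}\Big)^N .$$

Given $\delta>0$, the event $\{\eta_n^N(Z_n1_{Z_n>R})>\delta\}$ thus has exponentially small probability for large $R$. Lemma 2.1 applies to the bounded function $x_n1_{Z_n\le R}$, and the result follows.

In the second case the blocks are still conditionally independent, and $\mathbb E(\eta_k^NF|\mathcal F_{k-1})=\pi_k^NF$. So the first part of Lemma 2.1 and (9) remain valid. On $\Omega_n$ every piece has length at most $r/N$, so no particle is drawn more than $r+2$ times. Hence

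$$\eta_n^N(|w_k|1_{|w_k|>R})\le((r+2)M)^{n-k}\,\eta_k^N(|w_k|1_{|w_k|>R}).$$

The values of $|w_k|$ at time $k$ are bounded by a constant plus the moduli of $NM$ i.i.d. Gaussian vectors. By Chernoff's bound, for large $R$ the right hand side exceeds $\delta$ with exponentially small probability. Since $|x_n|\le D\sum_{k\le n}|w_k|$, we conclude by truncation as in Lemma 3.1. ∎

### 5.2 Examples

**Example 1** *Let $d=1$, $A=a\ne0$ and $C=0$, with Gaussian observation noise. Then $\ell=n$. For $n\ge2$ and $t>0$, Theorem 1.1 gives*

$$-\log\mathbb P(|\Delta_n^N|>t)\sim\frac32\Big(\frac{t\,N\log_nN}{|a|^n\sqrt{P_0}}\Big)^{2/3}.$$

*The constant depends on the initial variance but not on $Q$. At this scale the particle system remembers its initial condition at every fixed time.*

**Example 2** *Consider the Kalman model of a target with observed position and unobserved velocity,*

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C=(1\ \ 0).$$

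*Then $U_1$ is the velocity axis and $U_2=\{0\}$. For every $n\ge1$ the speed is $(\frac23N\log N)^{2/3}$. The rate function is finite only on the diagonal, where*

$$J_n(t,t)=\tfrac32\big(t^2(P_{n-1}^{-1})_{22}\big)^{1/3}.$$

*If an unobserved acceleration is added to the state, the speed becomes equivalent to $(N\log\log N)^{2/3}$ for $n\ge2$.*

**Example 3** *Let $X_k=aX_{k-1}+W_k$ and $Y_k=h(X_k)+V_k$ be scalar, with $h$ bounded and Lipschitz. Let $V_k$ have the bilateral exponential density $\frac\alpha2e^{-\alpha|v|}$, as in [4, Example 6]. If*

$$0<|a|<e^{-\alpha(\sup h-\inf h)},$$

*then (H2) holds for every observation record. For each $t>0$ and large $N$, uniformly over $n\ge\log^*N$, the quantity $-\log\mathbb P(|\Delta_n^N|>t)$ lies between two positive multiples of*

$$N^{2/3}\,|a|^{-\frac23\log^*N}.$$
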